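\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\tip}{\mathbf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lc}{\mathcal{LC}}
\newcommand{\coh}{\mathrm{coh}}
\newcommand{\con}{\mathrm{con}}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\Bit}{\mathit{Bit}}
\newcommand{\Par}{\mathit{Par}}
\newcommand{\Pos}{\mathit{Pos}}
\newcommand{\Reg}{\mathit{Reg}}
\newcommand{\Bad}{\mathit{Bad}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\pol}{pol}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\Typ}{Typ}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Complexity of defeasible reasoning\\ in fuzzy weighted knowledge bases with typicality\\ and unknown increasing activation functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

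\begin{document}
\maketitle

\begin{abstract}
A MultiLayer Perceptron can be read as a weighted knowledge base with typicality, which records its weights and biases but not its activation function.
Existing reasoners fix this function and use finitely many truth degrees.
This paper studies what follows from the knowledge base alone, over canonical models with real truth degrees and unknown strictly increasing activation functions.
For layered feed-forward networks, deciding whether the typical instances of the output satisfy a disjunction of inputs is P-complete if each unit has an arbitrary such function, coNP-complete if the functions are continuous, and $\Pi^1_1$-complete if all units share one continuous function.
The last lower bound holds for one hidden layer and uses the threshold $>0$.
With strict inclusions and disjunction under the typicality operator, the first two problems also become $\Pi^1_1$-hard, although the language has no roles.
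\end{abstract}

\section{Introduction}

Description logics (DLs) with typicality express properties that admit exceptions.
An inclusion $\tip(C)\sqsubseteq D$ constrains only the most typical instances of $C$, in the manner of the conditionals of \citet{KLM}.
In a \emph{weighted knowledge base} (KB) such inclusions carry positive or negative weights, and the typicality of an individual depends on the weighted sum of the properties it has \citep{GT21}.
A MultiLayer Perceptron (MLP) is then a KB, with a concept for each unit and a weighted inclusion for each connection.
The query $\tip(O)\sqsubseteq D$ asks whether the stimuli that maximally activate the output $O$ have the property $D$.

The activation function is not part of this KB.
The original \emph{coherent} semantics only requires membership degrees to be ordered like the weighted sums \citep{GT21}.
Reasoning procedures have instead been developed for the \emph{$\varphi$-coherent} semantics, in which a function $\varphi$ is supplied from outside and rounded to finitely many truth degrees \citep{GT22}.
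For that setting \citet{AGT23} proved entailment to be $\mathrm{P^{NP[log]}}$-complete.
These results do not say which conditionals follow from the KB itself over real truth degrees, nor whether those conditionals can be computed.

This paper answers both questions for layered MLPs with strictly increasing activation functions and queries about their inputs.
The answer depends sharply on what is assumed about the unknown functions (Section~\ref{sec:prelim}).
For queries $\tip(O)\sqsubseteq I_1\sqcup\dots\sqcup I_k>0$ it is as follows.

\begin{center}
\begin{tabular}{lll}
\hline
Unknown activation functions & Entailment & Hard already with\\
\hline
one per unit, arbitrary & P-complete & one hidden layer\\
one per unit, continuous & coNP-complete & two hidden layers\\
one for all units, continuous & $\Pi^1_1$-complete & one hidden layer\\
\hline
\end{tabular}
\end{center}

In the first case, the stimuli that can be typical are the Pareto optima of a linear program, and weights beyond the first layer matter only through their signs (Section~\ref{sec:coh}).
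In the second case, they are characterized by a form of back-propagation that preserves only signs at each unit.
This is proved without assuming differentiability, and it yields a completeness theorem for the logistic function: a query holds for all continuous activation functions exactly when it holds for the logistic network under all biases (Section~\ref{sec:con}).
In the third case, sharing lets one hidden layer express linear functional inequalities strong enough to define the infinite branches of a computable tree.
Hence there is no sound and complete effective calculus, and no computable sequence of approximations converges to the right answer on all instances (Section~\ref{sec:sh}).
The same lower bound holds in the first two cases once strict inclusions and disjunction under $\tip$ are allowed (Section~\ref{sec:tbox}).

\section{Weighted fuzzy $\lc$ with typicality}\label{sec:prelim}

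We follow \citet{AGT23}, with truth space $[0,1]$ and without assertions.
\emph{Concepts} are built from concept names, $\top$ and $\bot$ by $\sqcap$, $\sqcup$ and $\neg$.
An \emph{interpretation} $I$ has a non-empty domain $\Delta^I$ and maps each concept name $A$ to a function $A^I:\Delta^I\to[0,1]$.
The constants are evaluated as $1$ and $0$, and the connectives as $\min$, $\max$ and $a\mapsto 1-a$.
Let $a\rhd b$ be $1$ if $a\le b$, and $b$ otherwise.
Then $I$ satisfies $C\sqsubseteq D\;\theta\alpha$ if $\inf_x \bigl(C^I(x)\rhd D^I(x)\bigr)\;\theta\,\alpha$.
The degree $(\tip(C))^I(x)$ is $C^I(x)$ if $x$ maximizes $C^I$, and $0$ otherwise.
When it is positive, $x$ is a \emph{typical} $C$-element.

A \emph{weighted KB} is a pair $K=\langle\mathcal T,\mathcal D\rangle$ of finite sets.
The TBox $\mathcal T$ contains strict inclusions $C\sqsubseteq D\ge\alpha$, and $\mathcal D$ contains weighted inclusions $(\tip(A)\sqsubseteq D,w)$ with $A$ a concept name.
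All numbers are rationals written in binary.
The names $A$ occurring under $\tip$ in $\mathcal D$ are the \emph{units}, and the other names of $K$ are the \emph{inputs}.
We put
\[
\mathit{weight}_A(x)=\sum_{(\tip(A)\sqsubseteq D,w)\in\mathcal D} w\cdot D^I(x).
\]

Throughout, an \emph{activation function} is a strictly increasing map $\R\to[0,1]$, so its values lie in $(0,1)$.
A \emph{profile} $\varphi$ assigns an activation function $\varphi_A$ to each unit; unit-wise functions were introduced by \citet{AGT22}.
A \emph{$\varphi$-coherent model} of $K$ satisfies $\mathcal T$ and has $A^I(x)=\varphi_A(\mathit{weight}_A(x))$ for all units $A$ and all $x$.
It is \emph{canonical} if it realizes every valuation of the names of $K$ that is realized in some $\varphi$-coherent model.\footnote{Earlier work on the fuzzy semantics assumes well-founded preferences. We drop this assumption, which canonical models over $[0,1]$ do not meet in general. Canonicity is taken relative to the profile because valuations produced by different profiles need not be jointly coherent.}
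A \emph{query} is an inclusion $\tip(C)\sqsubseteq D\;\theta\alpha$ over the names of $K$, with $\theta\in\{\ge,>\}$ and rational $\alpha\in[0,1]$.
We exclude the trivial thresholds $\ge0$ and $>1$.

\begin{definition}[Coherent, continuous and shared entailment]
We write $K\models_\coh q$ if, for every profile $\varphi$, the query $q$ holds in all canonical $\varphi$-coherent models of $K$.
We write $K\models_\con q$ if this is so for every profile of continuous functions, and $K\models_\sh q$ if it is so for every profile assigning the same continuous function to all units.
\end{definition}

A \emph{network} is a KB with $\mathcal T=\emptyset$ whose names are partitioned into layers $L_0=\{I_1,\dots,I_d\}$, $L_1,\dots,L_h$, $L_{h+1}=\{O\}$, with $h\ge1$.
The weighted inclusions of $A\in L_k$, for $k\geq 1$, are $(\tip(A)\sqsubseteq\top,b_A)$, which gives its \emph{bias}, and $(\tip(A)\sqsubseteq B,w_{AB})$ for $B\in L_{k-1}$.
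Unspecified weights are $0$.
The units other than $O$ are \emph{hidden}.
An \emph{input query} has the form $\tip(O)\sqsubseteq D\;\theta\alpha$ with $D$ built from inputs.
It is a \emph{clause query} if $D=\bigsqcup_{j\in J}I_j$, as in the experiment of \citet{AGT23}.

Given a profile, a valuation of a network is determined by its \emph{stimulus} $x\in[0,1]^d$, and a canonical model realizes all stimuli.
We write $u_A(x)$ for the weight of $A$, $v_A(x)$ for its degree, and $D(x)$ for the degree of a concept built from inputs.
A stimulus is typical for $O$ exactly when it maximizes $u_O$ on $[0,1]^d$.
When comparing $x$ with a stimulus $y$, we put $\delta u_A=u_A(y)-u_A(x)$ and $\delta v_A=v_A(y)-v_A(x)$.
These two numbers have the same sign.

For example, let two hidden units have weight $x_1$, and let $u_O=2v_{H_1}-v_{H_2}$.
With a shared function, $u_O$ increases with $x_1$, so $K\models_\sh\tip(O)\sqsubseteq I_1>0$.
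Continuous entailment fails, as $\varphi_{H_2}$ may be much steeper than $\varphi_{H_1}$.

For $*\in\{\coh,\con\}$, let $\Typ_*(K)$ be the set of stimuli that are typical for some profile of the corresponding kind.
For $\mu\in\R^d$, let $F(\mu)$ be the face of $[0,1]^d$ on which $\mu\cdot x$ is maximal.
Thus $x\in F(\mu)$ means that $x_j=1$ whenever $\mu_j>0$, and $x_j=0$ whenever $\mu_j<0$.

\begin{lemma}\label{lem:faces}
Let $K$ be a network with $\Typ_*(K)=\bigcup_{\mu\in M}F(\mu)$ for some $M\subseteq\R^d$.
\begin{itemize}
\item[(a)] An input query is entailed under $\models_*$ iff $D(x)\;\theta\alpha$ for all $x\in\Typ_*(K)$.
\item[(b)] A clause query is not entailed iff some $\mu\in M$ has $\mu_j\le0$ for all $j\in J$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The set $\Typ_*(K)$ is a non-empty finite union of faces, so $D$ attains a minimum on it.
As $a\rhd b\ge b$, the degree of $\tip(O)\sqsubseteq D$ is always at least this minimum.
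Conversely, let $x$ be typical for $\varphi$ and let $D(x)\;\theta\alpha$ fail.
Then $D(x)<1$.
Replace $\varphi_O$ by $1-\varepsilon(1-\varphi_O)$ with $\varepsilon>0$ small.
Then $x$ is still typical and $v_O(x)>D(x)$, so the query fails.

(b) If $x\in F(\mu)$ violates the threshold, then $x_j<1$, and hence $\mu_j\le0$, for all $j\in J$.
Conversely, if these inequalities hold, then $F(\mu)$ contains a point with $D(x)=0$.
\end{proof}

\section{Coherent entailment of clause queries is P-complete}\label{sec:coh}

The \emph{polarity} of a unit of a network collects the signs of its paths to the output:
\[
\pol(O)=\{+1\},\qquad \pol(B)=\{s\cdot\sgn w_{AB}\mid w_{AB}\neq0,\ s\in\pol(A)\}.
\]
The \emph{objectives} of the network are the affine functions $s\,u_A$ with $A\in L_1$ and $s\in\pol(A)$.
They do not depend on the profile.
A stimulus is \emph{Pareto optimal} if no other stimulus increases some objective without decreasing any.

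\begin{proposition}\label{prop:pareto}
For a network $K$, the set $\Typ_\coh(K)$ consists of the Pareto optimal stimuli.
\end{proposition}

\begin{proof}
Suppose that $y$ shows $x$ not to be Pareto optimal.
We claim that in every layer of units $s\,\delta u_A\ge0$ for all $A$ and $s\in\pol(A)$, with at least one strict inequality.
This holds in $L_1$.
For $A$ in the next layer and $s\in\pol(A)$, every term of $s\,\delta u_A=\sum_B s\,w_{AB}\,\delta v_B$ is non-negative, by the definition of polarity.
Moreover, if $s'\delta u_B>0$ with $s'\in\pol(B)$, then $s'=s\cdot\sgn w_{AB}$ for some $A$ and $s\in\pol(A)$, and the corresponding term is positive.
This proves the claim.
Thus $\delta u_O>0$ for every profile, and $x$ is never typical.

Now let $x$ be Pareto optimal.
Call $t\in\R$ \emph{harmful} for a unit $B$ if $st<0$ for some $s\in\pol(B)$.
Let $m$ bound the size of the layers, and let $0<w_{\min}\le w_{\max}$ bound the absolute values of the non-zero $w_{AB}$.
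Take $0<\eta<1/4$ with $2m\,w_{\max}\eta<w_{\min}$.
Proceeding layer by layer, give the $j$-th unit $B$ of each hidden layer the activation function
\[
\varphi_B\bigl(u_B(x)+t\bigr)=\frac12+\sgn(t)\,\eta^{j(t)}\Bigl(1+\frac{|t|}{1+|t|}\Bigr),
\]
where $j(t)=j$ if $t$ is harmful for $B$, and $j(t)=m+1$ otherwise.
It is strictly increasing, because $j(t)$ depends only on the sign of $t$.
Choose $\varphi_O$ arbitrarily.

Consider any stimulus $y$.
Suppose that $\delta u_B$ is harmful for some $B$ in a hidden layer, and take such a $B$ of least index $j$ in that layer.
There are $A$ and $s\in\pol(A)$ with $s\,w_{AB}\,\delta v_B\le-w_{\min}\eta^j$.
The other degrees in the layer change by at most $2\eta^{j+1}$, so
\[
s\,\delta u_A\le-w_{\min}\eta^j+2m\,w_{\max}\eta^{j+1}<0.
\]
Hence a harmful change in $L_1$ propagates to the output, and $\delta u_O<0$.

If no change in $L_1$ is harmful, Pareto optimality gives $\delta u_A=0$ for all $A\in L_1$ with $\pol(A)\ne\emptyset$.
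The other units of $L_1$ have no path of non-zero weights to $O$, so $\delta u_O=0$.
Therefore $x$ is typical.
\end{proof}

The first half of the proof uses only that degrees are ordered like weights.
For positive degrees, this is the coherence condition of \citet{GT21}.
So, for input queries, $\models_\coh$ is also entailment over all coherent models that realize every stimulus and give positive degrees to the units.

\begin{theorem}[Complexity of coherent entailment]\label{thm:coh}
Deciding $K\models_\coh q$ for a network $K$ and a clause query $q$ is P-complete.
Hardness holds with one hidden layer and any fixed threshold.
\end{theorem}

\begin{proof}
A point of a polyhedron is Pareto optimal for finitely many affine objectives iff it maximizes a combination of them with strictly positive coefficients \citep{Isermann}.
By Proposition~\ref{prop:pareto} and Lemma~\ref{lem:faces}(b), $q$ is therefore not entailed iff the linear system
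\[
\kappa_{A,s}\ge1\quad(A\in L_1,\ s\in\pol(A)),\qquad \sum_{A,s}\kappa_{A,s}\,s\,w_{AI_j}\le0\quad(j\in J)
\]
is feasible.
Feasibility of linear inequalities is P-complete \citep{GHR}, which gives membership.

For hardness, a system $Nz\le c$ is feasible iff $Nz'-Nz''-c\,\kappa\le0$ has a strictly positive solution.
Take one hidden unit for each column of $(N\mid{-N}\mid{-c})$, with that column as its incoming weights and with weight $1$ towards $O$.
Let $J$ contain all inputs.
\end{proof}

\section{Continuous entailment of input queries is coNP-complete}\label{sec:con}

The profile constructed above relies on jumps.
For continuous profiles, polarities are replaced by a finer backward pass.

\begin{definition}[Backward assignment]
A \emph{backward assignment} of a network gives a real number $\lambda_A$ to each unit so that $\lambda_O>0$ and, putting $\mu_B=\sum_A w_{AB}\lambda_A$ for every name $B\neq O$,
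\[
\sgn\lambda_B=\sgn\mu_B\qquad\text{for every hidden unit }B.
\]
Its \emph{gradient} is $(\mu_{I_1},\dots,\mu_{I_d})$.
\end{definition}

If all activation functions have positive derivatives, the chain rule puts every typical stimulus in the face determined by such a gradient.
A continuous activation function, however, may have derivative zero almost everywhere.
Smooth approximation does not settle the matter, since maximizers may move and equality of signs is not preserved in the limit.
We use an open mapping lemma whose hypothesis concerns only signs.

Consider finitely many continuous curves $\gamma_i:J_i\to\R^m$, where $J_i$ is an interval containing $0$ and $\gamma_i(0)=0$.
Suppose that each has a finite set $G_i\subseteq\R^m$ of \emph{generators}: for $t\ne0$, the vector $\sgn(t)\gamma_i(t)$ is a combination of all vectors of $G_i$ with strictly positive coefficients.
A pair $(i,s)$ with $s=\pm1$ is \emph{available} if $J_i$ contains a number of sign $s$.
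A vector $\lambda\in\R^m$ \emph{favours} $(i,s)$ if $s\,\lambda\cdot g\ge0$ for all $g\in G_i$, with strict inequality for at least one $g$.

\begin{lemma}\label{lem:open}
If every $\lambda\neq0$ favours an available pair, then $\{\sum_i\gamma_i(t_i)\mid t_i\in J_i\}$ is a neighbourhood of $0$.
\end{lemma}

\begin{proof}
The set $G=\bigcup_iG_i$ spans $\R^m$, because a vector orthogonal to $G$ favours nothing.
Hence the linear map $N\lambda=\sum_{g\in G}(\lambda\cdot g)\,g$ is invertible.
Let $\Sigma$ be the set of sign vectors $(\sgn\lambda\cdot g)_{g\in G}$ of the vectors $\lambda\ne0$.
None of them is zero.
The pairs favoured by $\lambda$ depend only on its sign vector, so we can choose an available favoured pair $(i_\sigma,s_\sigma)$ for each $\sigma\in\Sigma$.
Define the continuous functions
\begin{align*}
\pi_\sigma(\lambda)&=\max\Bigl\{0,\ \min_{\sigma_g\ne0}\sigma_g\,\lambda\cdot g-\max_{\sigma_g=0}|\lambda\cdot g|\Bigr\},\\
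t_i(\lambda)&=\varepsilon\sum_{\sigma:\,i_\sigma=i}s_\sigma\,\pi_\sigma(\lambda),\qquad\quad \Psi(\lambda)=\sum_i\gamma_i(t_i(\lambda)),
\end{align*}
where an empty maximum is $0$.
As only available signs occur, a small $\varepsilon>0$ ensures $t_i(\lambda)\in J_i$ whenever $|\lambda|\le1$.

Fix $\lambda$ with $|\lambda|=1$, and call $\sigma$ \emph{active} if $\pi_\sigma(\lambda)>0$.
The sign vector of $\lambda$ is active.
Every active vector is obtained from it by setting to zero the entries for which $|\lambda\cdot g|$ is below some threshold.
The supports of the active vectors are therefore nested.
Let $\sigma$ be the active vector of least support, and let $\lambda'$ have sign vector $\sigma$.
For every active $\rho$ we have $\sigma_g\in\{0,\rho_g\}$ for all $g$, and so
\begin{equation}\label{eq:conformal}
s_\rho\,\lambda'\cdot g\ge0\qquad\text{for all }g\in G_{i_\rho}.
\end{equation}

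If $t_i(\lambda)\ne0$, its sign is $s_\rho$ for some active $\rho$ with $i_\rho=i$.
Thus \eqref{eq:conformal} gives $\lambda'\cdot\gamma_i(t_i(\lambda))\ge0$ for all $i$.
For $i=i_\sigma$, some $g\in G_i$ has $s_\sigma\lambda'\cdot g>0$.
By \eqref{eq:conformal}, all active $\rho$ with $i_\rho=i$ then have $s_\rho=s_\sigma$.
So $t_i(\lambda)$ has sign $s_\sigma$, and $\lambda'\cdot\gamma_i(t_i(\lambda))>0$.
It follows that $\lambda'\cdot\Psi(\lambda)>0$.
Also $\lambda'\cdot N\lambda=\sum_g(\lambda'\cdot g)(\lambda\cdot g)>0$.

The segment from $\Psi(\lambda)$ to $N\lambda$ therefore avoids $0$ for every $\lambda$ on the unit sphere.
By homotopy invariance, the Brouwer degree of $\Psi$ on the unit ball at $0$ equals that of $N$, which is non-zero.
The degree is the same at all points near $0$, and a point of non-zero degree lies in the image \citep{Deimling}.
\end{proof}

Let $\sig(t)=1/(1+e^{-t})$ be the logistic function.

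\begin{theorem}[Typical stimuli of continuous profiles]\label{thm:kkt}
For a network $K$ and a stimulus $x$, the following are equivalent:
\begin{itemize}
\item[(i)] $x\in\Typ_\con(K)$;
\item[(ii)] $x\in F(\mu)$ for the gradient $\mu$ of some backward assignment;
\item[(iii)] $x$ is typical when all units use $\sig$ and the biases are replaced by suitable real numbers.
\end{itemize}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii).
Let $x$ be typical for a continuous profile $\varphi$.
Work in the space with one basis vector $e_A$ for each unit, and put $c_B=\sum_Aw_{AB}e_A$.
Take a curve for each input $I_j$, each hidden unit $B$, and the output:
\begin{align*}
\gamma_{I_j}(t)&=t\,c_{I_j}, && t\in[-x_j,1-x_j],\\
\gamma_B(t)&=\bigl(\varphi_B(u_B(x)+t)-v_B(x)\bigr)\,c_B-t\,e_B, && t\in[-1,1],\\
\gamma_O(t)&=-t\,e_O, && t\in[0,1].
\end{align*}
Their sets of generators are $\{c_{I_j}\}$, $\{c_B,-e_B\}$ and $\{-e_O\}$.

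Suppose that the sum of these curves takes a value $p\,e_O$ with $p>0$, and put $y_j=x_j+t_{I_j}$.
Reading the coordinates layer by layer gives $t_B=\delta u_B$ for every hidden $B$.
The last coordinate gives $\delta u_O=t_O+p>0$, contradicting the typicality of $x$.
So, by Lemma~\ref{lem:open}, some $\lambda\ne0$ favours no available pair.
Note that $\lambda\cdot c_B=\mu_B$.

For a hidden unit $B$ both signs are available.
Hence $\mu_B$ and $-\lambda_B$ are both zero or have strictly opposite signs, that is, $\sgn\lambda_B=\sgn\mu_B$.
The output curve gives $\lambda_O\ge0$.
If $\lambda_O$ were $0$, the sign conditions would give $\lambda=0$ by backward induction on the layers.
So $\lambda$ is a backward assignment.
Finally, the input curves give $\mu_{I_j}\le0$ if $x_j<1$, and $\mu_{I_j}\ge0$ if $x_j>0$.

(ii)$\Rightarrow$(iii).
Let $R$ bound all sums $\sum_B|w_{AB}|$, so that $|\delta u_A|\le R$ for every stimulus $y$.
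The derivative $\sig'$ is even and decreases to $0$ on $[0,\infty)$.
Hence, for a small $\varepsilon>0$, each hidden $A$ with $\mu_A\ne0$ has a number $z_A$ such that
\[
\sgn z_A=\sgn\mu_A,\qquad |z_A|>R,\qquad \sig'(z_A)=\varepsilon\lambda_A/\mu_A .
\]
Choose the biases layer by layer so that $u_A(x)=z_A$ for these units.
On $[z_A-R,z_A+R]$ the function $\sig$ is concave if $\mu_A>0$ and convex if $\mu_A<0$.
In both cases $\mu_A\,\delta v_A\le\varepsilon\lambda_A\,\delta u_A$ for every $y$.
This also holds if $\mu_A=\lambda_A=0$.

Put $S_k=\sum_{A\in L_k}\mu_A\,\delta v_A$.
For $1\le k\le h$ we obtain
\[
S_k\le\varepsilon\sum_{A\in L_k}\lambda_A\,\delta u_A=\varepsilon S_{k-1}.
\]
As $x\in F(\mu)$, we have $S_0\le0$.
Therefore $\lambda_O\,\delta u_O=S_h\le0$.

(iii)$\Rightarrow$(i).
A change of the bias of $A$ can be absorbed into $\varphi_A$.
\end{proof}

In particular, Lemma~\ref{lem:faces} applies to $\models_\con$.
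This connects continuous entailment with the logistic function and with the finitely-valued semantics of \citet{GT22}.

\begin{corollary}
Let $K$ be a network and $q$ an input query.
\begin{itemize}
\item[(a)] $K\models_\con q$ iff $q$ holds for the logistic function under every choice of real biases.
\item[(b)] Let $\varphi$ be a continuous activation function, and $\varphi_n$ its rounding to a nearest element of $\mathcal C_n=\{0,\frac1n,\dots,1\}$. If $q$ has threshold $>\alpha$ and $K\models_\con q$, then $q$ is $\varphi_n$-coherently entailed over $\mathcal C_n$ for all large $n$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) Logistic networks with changed biases are given by continuous profiles.
Conversely, if $K\not\models_\con q$, take $x\in\Typ_\con(K)$ violating the threshold.
Choose biases as in Theorem~\ref{thm:kkt}(iii), and increase the bias of $O$ until $v_O(x)>D(x)$.

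(b) Otherwise, for infinitely many $n$, some $x^n\in\mathcal C_n^d$ maximizes the rounded output and has $D(x^n)\le\alpha$.
By uniform continuity on bounded intervals, the rounding error of the output tends to $0$ uniformly.
As the grids become dense, a limit point $x$ of the $x^n$ is typical for $\varphi$.
But $D(x)\le\alpha$, contradicting Lemma~\ref{lem:faces}(a).
\end{proof}

\begin{theorem}[Complexity of continuous entailment]\label{thm:con}
Deciding $K\models_\con q$ for a network $K$ and an input query $q$ is coNP-complete.
Hardness holds for clause queries, two hidden layers, weights in $\{-1,0,1\}$ and any fixed threshold.
\end{theorem}

\begin{proof}
To refute entailment, guess the signs of all $\mu_B$, and check by linear programming that some backward assignment has these signs.
They determine a face $F(\mu)$.
Then guess which argument is selected at each $\sqcap$ and $\sqcup$ of $D$, and check by linear programming that some $x\in F(\mu)$ agrees with these choices and violates the threshold.
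This is correct by Theorem~\ref{thm:kkt} and Lemma~\ref{lem:faces}(a).

For hardness, take a CNF formula over variables $p_i$.
There is an input $I_c$ for each clause $c$.
Layer $L_1$ consists of a unit $E$ and a unit $A_{c,l}$ for each literal $l$ of each clause $c$.
Layer $L_2$ consists of a unit $E'$ and units $P_i,N_i$ for each variable.
The non-zero weights are as follows:
\begin{itemize}
\item $1$ from each $I_c$ to $E$, from $E$ to $E'$, and from each unit of $L_2$ to $O$;
\item $-1$ from $I_c$ to $A_{c,l}$;
\item from $A_{c,l}$ to $(P_i,N_i)$, the weights $(1,-1)$ if $l=p_i$, and $(-1,1)$ if $l=\neg p_i$.
\end{itemize}
A backward assignment takes arbitrary positive values on $L_2$ and on $E$, so the numbers $d_i=\lambda_{P_i}-\lambda_{N_i}$ are arbitrary.
The value at $A_{c,l}$ is any number with the sign of $d_i$ if $l=p_i$, and with the sign of $-d_i$ if $l=\neg p_i$.
The gradient is given by $\mu_{I_c}=\lambda_E-\sum_{l\in c}\lambda_{A_{c,l}}$.

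If all $\mu_{I_c}\le0$, each clause has a literal with positive value, so making $p_i$ true iff $d_i>0$ satisfies the formula.
Conversely, given a satisfying assignment, take $d_i=\pm1$ accordingly and $\lambda_E=1$.
Give $A_{c,l}$ the value $|c|$ if $l$ is true and $-1$ otherwise.
Then all $\mu_{I_c}\le0$.
By Lemma~\ref{lem:faces}(b), $\tip(O)\sqsubseteq\bigsqcup_cI_c\;\theta\alpha$ is entailed iff the formula is unsatisfiable.
\end{proof}

\section{Shared entailment of input queries is $\Pi^1_1$-complete}\label{sec:sh}

We now add the assumption that the units use the same function.

\begin{theorem}[Complexity of shared entailment]\label{thm:sh}
Deciding $K\models_\sh q$ for a network $K$ and an input query $q$ is $\Pi^1_1$-complete.
Hardness holds for one hidden layer and clause queries with threshold $>0$.
It persists if the activation function is required to be Lipschitz.
\end{theorem}

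For membership, fix a continuous function $\varphi$.
The typical stimuli form a non-empty compact set, on which $v_O$ is constant and $D$ attains its minimum.
Since $a\rhd b$ is non-decreasing in $b$, the query fails iff $v_O(x)\rhd D(x)$ violates the threshold at some typical $x$.
Code $\varphi$ by its values on the rationals, and note that the typicality of $x$ can be tested against rational stimuli.
Non-entailment then asserts the existence of $\varphi$ and $x$ satisfying an arithmetical condition, so it is $\Sigma^1_1$.

For hardness, we use the fact that every $\Pi^1_1$ set reduces to the question whether a computable tree $T\subseteq\mathbb N^{<\mathbb N}$ has no infinite branch \citep[Ch.~16]{Rogers}.
We translate this question successively into a covering problem, a logic program over the reals, a system of functional inequalities, and a network.

\paragraph{Covering the unit interval.}
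Let $W$ be the set of binary words $0^{n_1}1\cdots0^{n_j}1$ with $(n_1,\dots,n_j)\notin T$.
Fix an integer $\beta\ge3$, to be specified below.
For a binary word $\nu$, put
\[
p_\nu=\sum_{i=1}^{|\nu|}\nu_i\beta^{-i},\qquad e_\nu=\beta^{-|\nu|-1},\qquad Z_\nu=[p_\nu,\,p_\nu+\beta e_\nu].
\]
Call $x\in[0,1]$ \emph{covered} if, for some $\nu$,
\begin{equation}\label{eq:cover}
x=p_\nu,\quad\text{or}\quad x\in[p_\nu+2e_\nu,\,p_\nu+\beta e_\nu],\quad\text{or}\quad \nu\in W\text{ and }x\in Z_\nu .
\end{equation}

\begin{lemma}\label{lem:cover}
The uncovered points are exactly the numbers $\sum_{i\ge1}d_i\beta^{-i}$ whose digit sequence is $0^{n_1}1\,0^{n_2}1\cdots$ for an infinite branch $(n_1,n_2,\dots)$ of $T$.
\end{lemma}

\begin{proof}
The interval of the empty word is $[0,1]$, and $Z_\nu$ is the union of $Z_{\nu0}$, $Z_{\nu1}$ and $[p_\nu+2e_\nu,p_\nu+\beta e_\nu]$.
So an uncovered $x$ lies in $Z_\nu$ for all prefixes $\nu$ of some infinite binary sequence, which is then an expansion of $x$.
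This sequence has infinitely many ones, as $x\neq p_\nu$, and it has no prefix in $W$.
Hence it codes a branch.

Conversely, let $x$ have such an expansion.
Each prefix $\nu$ is outside $W$ and satisfies $p_\nu<x\le p_\nu+e_\nu\beta/(\beta-1)<p_\nu+2e_\nu$.
So \eqref{eq:cover} fails for $\nu$.
As $x$ is interior to $Z_\nu$, it lies in no other $Z_{\nu'}$ with $|\nu'|=|\nu|$, so \eqref{eq:cover} fails for these words too.
\end{proof}

\paragraph{A logic program over the reals.}
From $T$ one can construct a nondeterministic counter machine with a write-only binary output, an initial state $q_0$, and two states $q_1,q_2$ with the following property: $q_1$ is reachable with every output word, and $q_2$ is reachable exactly with the words in $W$.
The machine writes an arbitrary word while storing its code in a counter, passes through $q_1$, and then tests membership in $W$ \citep{Minsky}.

Let the machine have $k$ counters, and set $\beta=2^{k+4}+1$.
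A configuration reached after $j$ steps, with output $\nu$ and counter values $n_1,\dots,n_k$, is represented by its state and the vector
\[
r=(c,\tau,p,e,a_1,\dots,a_k)=(\beta^{-1},\beta^{-j-1},p_\nu,e_\nu,\beta^{-n_1-1},\dots,\beta^{-n_k-1}).
\]
Let $r^0$ be the initial vector.
A transition acts by a linear map $M$ and is enabled when a linear form $\chi$ is non-negative.
Every transition divides the \emph{clock} $\tau$ by $\beta$.
In addition:
\begin{itemize}
\item an increment divides $a_i$ by $\beta$, with $\chi=0$;
\item a decrement multiplies $a_i$ by $\beta$, with $\chi=c/\beta-a_i$;
\item a zero test changes nothing else, with $\chi=a_i-c$;
\item writing the bit $b$ maps $(p,e)$ to $(p+be,e/\beta)$, with $\chi=0$.
\end{itemize}

Let $\Gamma=\{\sum_{i\ge1}d_i\beta^{-i}\mid d_i\in\{0,1\}\}$, and code $r=(r_0,\dots,r_{k+3})$ by $\langle r\rangle=\sum_i2^ir_i$.
This linear map is injective on $\Gamma^{k+4}$.
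Indeed, there $\langle r\rangle$ has a base-$\beta$ expansion with digits at most $\beta-2$.
Such an expansion is unique, and its digits determine those of each $r_i$.

The program $\Pi$ consists of the following rules.
All predicates are unary, all variables range over $[0,1]$, and $\Reg$ applied to a vector abbreviates one atom for each component.
\begin{align}
\Pos(y)&\leftarrow \label{r:pos}\\
\Reg((s+y)/\beta)&\leftarrow\Bit(s),\ \Reg(y) \label{r:reg}\\
Q_{q_0}(s\langle r^0\rangle)&\leftarrow\Bit(s) \label{r:init}\\
Q_{q'}(\langle Mr\rangle)&\leftarrow Q_q(\langle r\rangle),\ \Reg(r),\ \Reg(Mr),\ \Pos(\chi(r)) \label{r:step}\\
\Bad(\tau)&\leftarrow Q_q(\langle r\rangle),\ \Reg(r),\ \Par(2z), \label{r:bad}\\
&\qquad\Pos(2z-\beta c-p-ie),\ \Pos(\beta c+p+je-2z) \notag
\end{align}
There is a rule \eqref{r:step} for each transition from $q$ to $q'$, and a rule \eqref{r:bad} for each
\[
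(q,i,j)\in\{(q_1,0,0),\ (q_1,2,\beta),\ (q_2,0,\beta)\}.
\]
These triples correspond to the three cases of \eqref{eq:cover}.
Every rule has the form
\[
P_0(\ell_0(y))\leftarrow P_1(\ell_1(y)),\dots,P_m(\ell_m(y)),
\]
where $y$ is its vector of variables and the $\ell_i$ are rational linear forms \emph{without constant term}.

For $x\in[0,1]$, let $\Pi_x$ extend $\Pi$ by the facts $\Bit(1)$, $\Par(1+x)$, and $P(0)$ for every predicate $P$.
A \emph{model} interprets the predicates by subsets of $\R$ that contain the facts and are closed under the rules.
It is \emph{supported} if every true atom is a fact or the head of a rule instance with true body \citep{ABW}.

\begin{lemma}\label{lem:program}
If $x$ is covered, every model of $\Pi_x$ contains $\Bad(\tau)$ for some $\tau\in(0,1]$.
If $x$ is uncovered, $\Bad=\{0\}$ in every supported model of $\Pi_x$.
\end{lemma}

\begin{proof}
In any model, $\Reg$ contains the elements of $\Gamma$ with finite expansion.
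By induction on runs, $Q_q(\langle r\rangle)$ holds for every reachable $(q,r)$.
If $x$ is covered, an instance of \eqref{r:bad} with $2z=1+x$ applies to a reachable configuration, whose clock is positive.

In a supported model, $\Bit=\{0,1\}$, $\Par=\{0,1+x\}$ and $\Pos=[0,1]$.
Every element of $\Reg$ has the form $(s+y)/\beta$ with $s\in\{0,1\}$ and $y\in\Reg\cap[0,1]$.
Iterating this gives $\Reg\subseteq\Gamma$.

We claim that $(q,r)$ is reachable whenever $Q_q(\langle r\rangle)$ holds, $r\in\Gamma^{k+4}$, and the clock $\tau$ of $r$ is positive.
We use induction on the least $j$ with $\beta^j\tau>1$.
The atom is not a fact, because $\langle r\rangle>0$.
If it is supported by \eqref{r:init}, then $q=q_0$ and, by injectivity, $r=r^0$.
If it is supported by an instance of \eqref{r:step} with vector $r'$, then $r'$ and $Mr'$ lie in $\Gamma^{k+4}$, so $r=Mr'$.
The clock of $r'$ is $\beta\tau$, so $r'$ represents a reachable configuration by the induction hypothesis.
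The transition is enabled there, which proves the claim.

An atom $\Bad(\tau)$ with $\tau\ne0$ must therefore come from an instance of \eqref{r:bad} with $(q,r)$ reachable.
There $\beta c=1$, so $2z\ge1$ and hence $2z=1+x$.
The last two atoms of the body then show that $x$ is covered.
\end{proof}

\paragraph{Functional inequalities.}
A \emph{solution for $x$} consists of functions $f_P:\R\to\R$, one for each predicate, and a strictly increasing function $g:[0,1]\to\R$, all vanishing at $0$, such that
\begin{align}
&f_{P_0}(\ell_0(y))\le\textstyle\sum_{i\ge1}f_{P_i}(\ell_i(y)) &&\text{for all rules of $\Pi$ and all $y$}, \label{s:rule}\\
&f_\Bit(1)\le0,\qquad f_\Par(1+x)\le0, \label{s:fact}\\
&g(t)\le f_\Bad(t) &&\text{for all }t\in[0,1]. \label{s:goal}
\end{align}

\begin{proposition}\label{prop:solution}
There is a solution for $x$ iff $x$ is uncovered.
In that case the $f_P$ can be chosen non-negative and $1$-Lipschitz, and $g$ Lipschitz.
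\end{proposition}

\begin{proof}
Given a solution, the sets $\{t\mid f_P(t)\le0\}$ form a model of $\Pi_x$.
By \eqref{s:goal}, this model contains no $\Bad(\tau)$ with $\tau\in(0,1]$.
So $x$ is uncovered, by Lemma~\ref{lem:program}.

Conversely, let $x$ be uncovered.
The families $f=(f_P)$ of $1$-Lipschitz functions $\R\to[0,1]$ form a complete lattice under the pointwise order.
Define a monotone operator $\Phi$ on this lattice by
\[
(\Phi f)_P(t)=\min\Bigl\{1,\ \min\Bigl(|t-\ell_0(y)|+\sum_{i\ge1}f_{P_i}(\ell_i(y))\Bigr)\Bigr\}.
\]
The inner minimum ranges over the rules of $\Pi_x$ with head predicate $P$ and over all values of their variables.
Facts count as rules with empty body and constant argument.
The minimum is attained, by compactness.

By the Knaster--Tarski theorem, $\Phi$ has a fixed point $f$.
Taking $t=\ell_0(y)$ shows that $f$ satisfies \eqref{s:rule} and vanishes on the facts.
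Moreover, $f_P(t)=0$ iff some instance has head $P(t)$ and $f$ vanishes on its body.
So the zero sets form a supported model, and Lemma~\ref{lem:program} gives $f_\Bad>0$ on $(0,1]$.
The function $g(t)=t\cdot\min_{t\le s\le1}f_\Bad(s)$ is then strictly increasing and Lipschitz, and it satisfies \eqref{s:goal}.
\end{proof}

\paragraph{The network.}
Let $R\ge2$ be an integer bounding the absolute values of all arguments of atoms in instances of $\Pi$.
Choose pairwise distinct multiples of $3R$: one number $b$, and two numbers $b_P,b'_P$ for each predicate.
For an activation function $\varphi$, put
\[
\hat f_P(t)=\varphi(b_P+t)-\varphi(b'_P+t),\qquad \hat g(t)=\varphi(b+t).
\]
The network has inputs $x,y_1,y_2,y_3$ and a separate vector $y^\rho$ of inputs for each rule $\rho\in\Pi$.
Its output weight is
\begin{equation}\label{eq:net}
\begin{split}
u_O={}&\sum_{\rho\in\Pi}\Bigl(\hat f_{P_0}(\ell_0(y^\rho))-\sum_{i\ge1}\hat f_{P_i}(\ell_i(y^\rho))\Bigr)\\
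&-\hat f_\Bit(1-y_1)-\hat f_\Par(1+x-y_2)+\bigl(\hat g(y_3)-\hat f_\Bad(y_3)\bigr),
\end{split}
\end{equation}
where the $P_i$ and $\ell_i$ are those of $\rho$.
This is a signed sum of values of $\varphi$ at rational affine functions of the inputs, so one hidden layer suffices.
The query is $\tip(O)\sqsubseteq D>0$, where $D$ is the disjunction of all inputs except $x$.
By the membership argument above, it fails for a continuous $\varphi$ iff some stimulus $(x,\mathbf 0)$ is typical.

Suppose that $(x,\mathbf 0)$ is typical, and put $f_P=\hat f_P-\hat f_P(0)$ and $g=\hat g-\hat g(0)$.
No change of the stimulus increases $u_O$.
Changing only $y^\rho$ gives \eqref{s:rule}, since all $\ell_i$ vanish at $\mathbf 0$.
Changing $y_1$ to $1$ gives the first inequality of \eqref{s:fact}, and changing $(x,y_2)$ to $(0,1)$ gives the second.
Changing only $y_3$ gives \eqref{s:goal}.
By Proposition~\ref{prop:solution}, $x$ is uncovered.

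Conversely, let $x$ be uncovered, and take the non-negative Lipschitz solution of Proposition~\ref{prop:solution}.
Prescribe $\varphi$, up to an additive constant on each interval, by
\begin{align*}
\varphi(b_P+t)&=\varepsilon\,(2t+f_P(t)),\qquad \varphi(b'_P+t)=2\varepsilon t &&(|t|\le R),\\
\varphi(b+t)&=\varepsilon\,g(t) &&(0\le t\le1).
\end{align*}
These finitely many pieces are strictly increasing and Lipschitz, and their intervals are separated by gaps.
For a small $\varepsilon>0$ and suitable constants, they extend to a Lipschitz activation function.
Up to an additive constant, $u_O$ is then $\varepsilon$ times the expression \eqref{eq:net} with $f_P,g$ in place of $\hat f_P,\hat g$.
Each rule summand, and each of the three remaining summands, is non-positive everywhere and zero at $(x,\mathbf 0)$.
So $(x,\mathbf 0)$ is typical.

By Lemma~\ref{lem:cover}, the query is entailed iff $T$ has no infinite branch.
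This completes the proof of Theorem~\ref{thm:sh}.

A $\Pi^1_1$-complete set is not arithmetical.
So $\models_\sh$ is neither the set of theorems of an effective calculus nor the pointwise limit of a computable sequence of decision procedures.
Testing all computable activation functions does not suffice either.

\begin{corollary}
There are a network with one hidden layer and a clause query such that, with one function shared by all units, the query holds for every computable continuous activation function but fails for a Lipschitz one.
\end{corollary}

\begin{proof}
Take a computable tree that has an infinite branch but no hyperarithmetical one \citep[Ch.~16]{Rogers}.
The query constructed above fails for some Lipschitz function.
Suppose it fails for a computable $\varphi$.
Then there is a least $x$ such that $(x,\mathbf 0)$ is typical.
For rational $a\in[0,1]$, we have $x\le a$ iff the supremum of $u_O(\cdot,\mathbf 0)$ on $[0,a]$ equals the supremum of $u_O$.
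So $x$ is arithmetical.
As $x$ is uncovered, its digits give an arithmetical branch, a contradiction.
\end{proof}

\section{$\Pi^1_1$ lower bound for unit-wise functions with strict inclusions}\label{sec:tbox}

Theorems~\ref{thm:coh} and~\ref{thm:con} do not extend from networks to arbitrary KBs, because the full language can force different units to agree.

\begin{theorem}[Lower bound for general KBs]\label{thm:tbox}
Both $\models_\coh$ and $\models_\con$ are $\Pi^1_1$-hard for weighted KBs with strict inclusions.
This holds even if the weighted inclusions are acyclic and the query has the form $\tip(O_1\sqcup\dots\sqcup O_m)\sqsubseteq Z\ge1$, with $O_1,\dots,O_m,Z$ concept names.
\end{theorem}

\begin{proof}
Take $\Pi$ and $R$ from Section~\ref{sec:sh}.
The inputs are the variables of $\Pi$ and fresh names $Y,Y_1,Y_2,S,X,Z$, which we identify with their degrees.
Put $\zeta=R(Y_1-Y_2)$.
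An \emph{occurrence} $o=P(\ell_o)$ is an occurrence of an atom in $\Pi$, or one of the three additional atoms
\[
o_1=\Bit(S),\qquad o_2=\Par(S+\min(S,X)),\qquad o_3=\Bad(Y).
\]
Each $\ell_o$ can serve as the weight of a unit, using the concept $S\sqcap X$ for $o_2$.

A \emph{term} $f(\ell)$ is the difference of two fresh units of weight $\ell$.
Given a profile, we regard it as a function of $\ell$, shifted so that $f(0)=0$.
Introduce terms $f_o(\ell_o)$ and $\Lambda_o(\ell_o-\zeta)$ for each occurrence, and a term $f_P(\zeta)$ for each predicate.
Let $g(Y)$ denote a single unit of weight $Y$, shifted in the same way.
The units $O_1,\dots,O_m$ have the following weights, up to additive constants:
\begin{itemize}
\item[(a)] $f_o(\ell_o)-\sum_{o'}f_{o'}(\ell_{o'})$, for each rule with head $o$ and body occurrences $o'$;
\item[(b)] $f_{o_1}(\ell_{o_1})$, $\ f_{o_2}(\ell_{o_2})$, and $g(Y)-f_{o_3}(Y)$;
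\item[(c)] $\pm\bigl(f_o(\ell_o)-f_P(\zeta)\bigr)-\Lambda_o(\ell_o-\zeta)$, for both signs and each $o=P(\ell_o)$.
\end{itemize}
Add a unit $H$ of weight $X$.
The TBox consists of
\begin{gather*}
\top\sqsubseteq H\sqcap\neg H\ge\tfrac12,\qquad S\sqcap\neg S\sqsubseteq\bot\ge1,\qquad Z\sqcap\neg Z\sqsubseteq\bot\ge1,\\
A\sqsubseteq Z\ge1\ \text{ for all inputs }A\ne X,Z,\qquad O_i\sqsubseteq O_j\sqcup Z\ge1\ \text{ for all }i,j.
\end{gather*}

Consider a profile that has a model.
The first axiom fixes $X$ to the single value $x=\varphi_H^{-1}(1/2)$.
The next two restrict $S$ and $Z$ to $\{0,1\}$.
When $Z=1$ there is no further restriction.
When $Z=0$ all inputs other than $X$ vanish, and this valuation is allowed iff all $O_i$ have the same degree in it.
The query fails iff this valuation is allowed and typical.
Since (a)--(c) vanish at this valuation, the query fails iff the $O_i$ agree there and (a)--(c) are non-positive in all allowed valuations.

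Suppose that the query fails.
Choosing $Y_1,Y_2$ so that $\zeta=\ell_o$, we obtain $f_o(\ell_o)=f_P(\ell_o)$ from (c).
Then (a) and (b) state that the $f_P$ and $g$ form a solution for $x$, so $x$ is uncovered.

Conversely, let $x$ be uncovered, and take the non-negative Lipschitz solution of Proposition~\ref{prop:solution}.
Put $f_o=f_P$ for $o=P(\ell_o)$, and $\Lambda_o(t)=|t|$.
As in Section~\ref{sec:sh}, continuous activation functions realize all these functions on the relevant bounded intervals, up to a common factor $\varepsilon>0$.
Expressions (a) and (b) are non-positive by \eqref{s:rule}--\eqref{s:goal}, and (c) is non-positive because the $f_P$ are $1$-Lipschitz.
Choose a continuous $\varphi_H$ with $\varphi_H(x)=1/2$, and continuous $\varphi_{O_i}$ giving degree $1/2$ when all inputs other than $X$ vanish.
Then the query fails.

Under both semantics, the query is therefore entailed iff $T$ has no infinite branch.
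\end{proof}

\section{Related Work}

The reading of MLPs as weighted KBs and the coherent semantics are due to \citet{GT21}, and were developed further by \citet{Giordano21} and \citet{IJAR}.
The complexity results of \citet{GT22} and \citet{AGT23} concern a given activation function and a finite truth space, and they allow arbitrary weighted $\lc$ KBs.
Our upper bounds are restricted to networks, but they concern real truth degrees and quantify over the activation functions.
The undecidability proofs for fuzzy DLs systematized by \citet{BDP} use roles to link successive steps of a computation.
Here there are no roles: typicality supplies a universal quantifier over stimuli, and the activation function stores the computation.

The complexity of neural network verification has mostly been studied for fixed activation functions.
Reachability is NP-complete for ReLU networks \citep{Katz,SL}, and verification with smooth functions such as $\sig$ is tied to Tarski's exponential function problem \citep{Isac}.
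Quantised settings are studied by \citet{ALS}.
By Section~\ref{sec:con}, input queries on logistic networks become coNP-complete when the biases are universally quantified.

The polarities of Section~\ref{sec:coh} are a form of the sign propagation used in qualitative networks \citep{Wellman}.
Back-propagated quantities were interpreted as Lagrange multipliers by \citet{LeCun}, and deriving multiplier rules from Brouwer's theorem is a classical method \citep{Halkin}.
Conditions on sign vectors also govern sign-solvability, where coNP-hardness arises as well \citep{KleeLM}, and the bijectivity of families of exponential maps \citep{MHR}.
Lemma~\ref{lem:open} is in this tradition, and it applies to curves that are merely continuous.

The reduction in Section~\ref{sec:sh} borrows two ideas.
\citet{SS} store machine configurations in Cantor sets, and \citet{JO} simulate computations on digit expansions using only unary predicates and addition.
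We combine these ideas with supported models to obtain Lipschitz solutions of linear functional inequalities.
Unlike the recurrent networks of \citet{SS}, our network is evaluated only once.

\section{Conclusions}

We have determined the complexity of reasoning from the weighted KB of a layered MLP when its strictly increasing activation functions are unknown.
For clause queries, coherent entailment is P-complete, continuous entailment is coNP-complete, and shared entailment is $\Pi^1_1$-complete.
The first two results give procedures that need no discretization and whose positive answers are valid for the real-valued logistic network.
They also show how much these semantics discard.
Both ignore the biases, and the coherent semantics ignores the magnitudes of all weights beyond the first layer.

Several cases remain open.
The lower bound of Theorem~\ref{thm:sh} uses the threshold $>0$ and activation functions that need not be smooth.
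We do not know whether shared entailment for networks is decidable with thresholds $\ge\alpha$, or with analytic functions.
The upper bounds do not cover recurrent networks, connections that skip layers, or functions that are only non-decreasing, which correspond to the faithful semantics of \citet{Giordano21}.

\begin{thebibliography}{99}

\bibitem[Alsmann et al.(2026)]{ALS}
E.~Alsmann, M.~Lange and M.~S\"alzer. The complexity of verifying feedforward neural networks in quantised settings. arXiv:2605.29537, 2026.

\bibitem[Alviano et al.(2022)]{AGT22}
M.~Alviano, L.~Giordano and D.~Theseider Dupr\'e. Many-valued argumentation, conditionals and a probabilistic semantics for gradual argumentation. arXiv:2212.07523, 2022.

\bibitem[Alviano et al.(2023)]{AGT23}
M.~Alviano, L.~Giordano and D.~Theseider Dupr\'e. Complexity and scalability of defeasible reasoning in many-valued weighted knowledge bases with typicality. arXiv:2303.04534, 2023.

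\bibitem[Alviano et al.(2024)]{IJAR}
M.~Alviano, F.~Bartoli, M.~Botta, R.~Esposito, L.~Giordano and D.~Theseider Dupr\'e. A preferential interpretation of MultiLayer Perceptrons in a conditional logic with typicality. \emph{Int. J. Approx. Reasoning} 164, 109065, 2024.

\bibitem[Apt et al.(1988)]{ABW}
K.~R. Apt, H.~A. Blair and A.~Walker. Towards a theory of declarative knowledge. In \emph{Foundations of Deductive Databases and Logic Programming}. Morgan Kaufmann, 1988.

\bibitem[Borgwardt et al.(2015)]{BDP}
S.~Borgwardt, F.~Distel and R.~Pe\~naloza. The limits of decidability in fuzzy description logics with general concept inclusions. \emph{Artif. Intell.} 218, 2015.

\bibitem[Deimling(1985)]{Deimling}
K.~Deimling. \emph{Nonlinear Functional Analysis}. Springer, 1985.

\bibitem[Giordano(2021)]{Giordano21}
L.~Giordano. On the KLM properties of a fuzzy DL with typicality. In \emph{ECSQARU}, 2021. arXiv:2106.00390.

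\bibitem[Giordano and Theseider Dupr\'e(2021)]{GT21}
L.~Giordano and D.~Theseider Dupr\'e. Weighted defeasible knowledge bases and a multipreference semantics for a deep neural network model. In \emph{JELIA}, 2021. arXiv:2012.13421.

\bibitem[Giordano and Theseider Dupr\'e(2022)]{GT22}
L.~Giordano and D.~Theseider Dupr\'e. An ASP approach for reasoning on neural networks under a finitely many-valued semantics for weighted conditional knowledge bases. \emph{Theory Pract. Log. Program.} 22, 2022. arXiv:2202.01123.

\bibitem[Greenlaw et al.(1995)]{GHR}
R.~Greenlaw, H.~J. Hoover and W.~L. Ruzzo. \emph{Limits to Parallel Computation: P-Completeness Theory}. Oxford University Press, 1995.

\bibitem[Halkin(1974)]{Halkin}
H.~Halkin. Implicit functions and optimization problems without continuous differentiability of the data. \emph{SIAM J. Control} 12, 1974.

\bibitem[Isac et al.(2023)]{Isac}
O.~Isac, Y.~Zohar, C.~Barrett and G.~Katz. DNN verification, reachability, and the exponential function problem. In \emph{CONCUR}, 2023.

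\bibitem[Isermann(1974)]{Isermann}
H.~Isermann. Proper efficiency and the linear vector maximum problem. \emph{Oper. Res.} 22, 1974.

\bibitem[Je\.z and Okhotin(2010)]{JO}
A.~Je\.z and A.~Okhotin. Conjunctive grammars over a unary alphabet: undecidability and unbounded growth. \emph{Theory Comput. Syst.} 46, 2010.

\bibitem[Katz et al.(2017)]{Katz}
G.~Katz, C.~Barrett, D.~L. Dill, K.~Julian and M.~J. Kochenderfer. Reluplex: an efficient SMT solver for verifying deep neural networks. In \emph{CAV}, 2017.

\bibitem[Klee et al.(1984)]{KleeLM}
V.~Klee, R.~Ladner and R.~Manber. Signsolvability revisited. \emph{Linear Algebra Appl.} 59, 1984.

\bibitem[Kraus et al.(1990)]{KLM}
S.~Kraus, D.~Lehmann and M.~Magidor. Nonmonotonic reasoning, preferential models and cumulative logics. \emph{Artif. Intell.} 44, 1990.

\bibitem[LeCun(1988)]{LeCun}
Y.~LeCun. A theoretical framework for back-propagation. In \emph{Proc. Connectionist Models Summer School}, 1988.

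\bibitem[Minsky(1967)]{Minsky}
M.~Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem[M\"uller et al.(2019)]{MHR}
S.~M\"uller, J.~Hofbauer and G.~Regensburger. On the bijectivity of families of exponential/generalized polynomial maps. \emph{SIAM J. Appl. Algebra Geom.} 3, 2019. arXiv:1804.01851.

\bibitem[Rogers(1967)]{Rogers}
H.~Rogers. \emph{Theory of Recursive Functions and Effective Computability}. McGraw-Hill, 1967.

\bibitem[S\"alzer and Lange(2021)]{SL}
M.~S\"alzer and M.~Lange. Reachability is NP-complete even for the simplest neural networks. In \emph{Reachability Problems}, 2021.

\bibitem[Siegelmann and Sontag(1995)]{SS}
H.~T. Siegelmann and E.~D. Sontag. On the computational power of neural nets. \emph{J. Comput. Syst. Sci.} 50, 1995.

\bibitem[Wellman(1990)]{Wellman}
M.~P. Wellman. Fundamental concepts of qualitative probabilistic networks. \emph{Artif. Intell.} 44, 1990.

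\end{thebibliography}

\end{document}
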